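\documentclass[10pt, oneside]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\Dinf}{D_{\infty}[Q\|P]}
\newcommand{\rmax}{r_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\bfseries Counting the steps of A* sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A basic task in Monte Carlo computation is to turn draws from a proposal $P$ into an exact draw from a target $Q$.
A* sampling does this by a branch-and-bound search.
Markou showed that on the real line, when $dQ/dP$ is unimodal, the expected number of steps is at most linear in the R\'enyi divergence $\Dinf$.
We give a short proof of this theorem by linearity of expectation.
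The steps correspond to those terms of an i.i.d.\ sequence of proposals that no earlier term rules out, and a geometric series gives their expected number exactly.
The bound $2\Dinf + 1$ follows at once.
This improves both of the original constants, and the factor $2$ is optimal.
\end{abstract}

\section*{Introduction \& Related Work}

\textbf{Introduction:}
Let $T$ be the number of steps of A* sampling \cite{maddison2014}, run on a unimodal density ratio with supremum $\rmax$.
The main theorem of Markou \cite{markou2022} states, with natural logarithms, that
\begin{equation} \label{eq:original}
    \mathbb{E}[T] \leq 2\alpha \log \rmax + 2\alpha \log 2 + 22, \qquad \alpha = 1/\log(4/3) \approx 3.48.
\end{equation}
(The last line of the proof there has $4\alpha$ in place of $2\alpha$.)
We prove $\mathbb{E}[T] \leq 2 \log \rmax + 1$, which implies (\ref{eq:original}).
Only the definition of the algorithm is taken from the literature.

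\textbf{Related work:}
The proof in \cite{markou2022}, also given in \cite{flamich2022}, shows that the search interval shrinks geometrically, divides the run at its first visit to a superlevel set, bounds the two stages separately, and optimises over the possible widths of these sets.
The simplest earlier proof known to us is in Flamich's thesis \cite[Theorem 5.2.1]{flamich2025}, which treats the algorithm as a search through a Poisson process along a space-partitioning tree.
As we recall it (we have not rechecked the details), it relates $\mathbb{E}[T]$ to the expected log-mass of the final interval, bounds the latter, and obtains the coefficient $1/(1-\log 2) \approx 3.26$.
The proof below makes no estimate on the search intervals, either at a fixed step or at termination.
It computes, for each proposal, the probability that this proposal costs a step.

The ingredients are familiar.
Lemma \ref{lemma:kept} is a case of the Poisson process description of A* sampling \cite{maddison2016, flamich2025}.
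With a single global bound, A* sampling has the geometric runtime of rejection sampling \cite{maddison2014}, which can be seen by reading ratios of arrival times as sorted uniform variables \cite[Theorem II.1 and the discussion after it]{flamich2026}.
In a random search tree, the length of a search path is found by counting the keys that arrive before every key between them and the target \cite{seidel1996}.
Our contribution is to merge the last two arguments into one count, in Lemma \ref{lemma:exact}.

\section*{Proof of the linear runtime by counting proposals}

\begin{assumption}[Continuous proposal, bounded unimodal ratio] \label{assumption}
Let $Q \ll P$ be probability measures on $\mathbb{R}$, where $P$ has a continuous CDF $\Phi$.
The ratio $r = dQ/dP$ has a finite supremum $\rmax = \exp \Dinf$.
For some $x^* \in [-\infty, \infty]$, it is non-decreasing to the left of $x^*$ and non-increasing to the right of $x^*$.
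\end{assumption}

If $x^*$ is finite we set $r(x^*) = \rmax$, which affects only a null set.
Write $I(x)$ for the closed interval of real numbers between $x$ and $x^*$.
Unimodality gives
\begin{equation} \label{eq:unimodal}
    y \in I(x) \implies I(y) \subseteq I(x) ~\text{ and }~ r(y) \geq r(x).
\end{equation}

At step $n$, A* sampling draws a point $X_n$ and a Gumbel value $G_n$ for its current interval, and splits the interval at $X_n$.
On the piece away from $x^*$, the ratio is at most $r(X_n)$ and the Gumbel values are at most $G_n$.
That piece cannot improve on $G_n + \log r(X_n)$, so it is pruned.
The algorithm, called AS* in \cite{markou2022}, therefore takes the following form.

\begin{definition}[A* sampling, number of steps] \label{def:astar}
Put $G_0 = \infty$, and for $n \geq 1$ let
\begin{equation}
    B_n = \{x \in \mathbb{R} ~|~ X_k \notin I(x) \text{ for all } k < n\}
\end{equation}
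be the interval that has not been pruned.
Given the past, draw independently $X_n \sim P(\,\cdot \mid B_n)$ and a Gumbel variable $G_n$ with location $\log P(B_n)$ truncated at $G_{n-1}$, that is,
\begin{equation} \label{eq:gumbel}
    \mathbb{P}(G_n \leq g \mid \text{past}) = \exp\left(-P(B_n)\left(e^{-g} - e^{-G_{n-1}}\right)\right) \quad \text{for } g \leq G_{n-1}.
\end{equation}
Step $n$ is executed if the upper bound still exceeds the lower bound:
\begin{equation} \label{eq:test}
    G_n + \log \rmax > G_k + \log r(X_k) \quad \text{for all } k < n.
\end{equation}
Once this test fails, it fails for every later $n$.
The number of steps $T$ is the number of $n$ that pass it.
\end{definition}

Since $P$ has no atoms, $P(B_n) > 0$ almost surely.
In terms of $E_n = e^{-G_n}$, equation (\ref{eq:gumbel}) says that $E_n - E_{n-1}$ is exponential with rate $P(B_n)$, and the test (\ref{eq:test}) reads
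\begin{equation} \label{eq:test2}
    E_k / E_n > r(X_k)/\rmax \quad \text{for all } k < n.
\end{equation}

\begin{lemma}[A* sampling from i.i.d.\ proposals] \label{lemma:kept}
Let $Y_1, Y_2, \dots$ be i.i.d.\ with law $P$.
Independently, let $0 = S_0 < S_1 < \dots$ have i.i.d.\ exponential increments of rate $1$.
Going through $i = 1, 2, \dots$, \emph{keep} the index $i$ unless $Y_j \in I(Y_i)$ for some kept $j < i$.
Then the sequence of kept pairs $(Y_i, S_i)$ has the law of $(X_n, E_n)_{n \geq 1}$.
\end{lemma}
\begin{proof}
Suppose that $n-1$ indices have been kept, with locations $X_1, \dots, X_{n-1}$.
The proposals and increments not yet read are independent of this history, and we keep the first of these proposals that lies in $B_n$.
Its law is $P(\,\cdot \mid B_n)$, independently of the number of trials, which is geometric with parameter $P(B_n)$.
The sum of that many exponential increments of rate $1$ is exponential with rate $P(B_n)$.
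\end{proof}

\begin{lemma}[Exact expected number of steps] \label{lemma:exact}
For $Y \sim P$,
\begin{equation} \label{eq:exact}
    \mathbb{E}[T] = \mathbb{E}\left[\frac{1}{b(Y)}\right], \quad \text{where } b(x) = P(I(x)) + \frac{1 - Q(I(x))}{\rmax}.
\end{equation}
\end{lemma}
\begin{proof}
Run the algorithm as in Lemma \ref{lemma:kept}.
For $j < i$, say that $j$ \emph{blocks} $i$ if
\begin{equation} \label{eq:block}
    Y_j \in I(Y_i) \quad \text{or} \quad S_j / S_i \leq r(Y_j)/\rmax.
\end{equation}
By the rule for keeping indices and the test (\ref{eq:test2}), $T$ is the number of indices that are not blocked by any kept index.
If $j$ blocks $i$ but is not kept, then $Y_k \in I(Y_j)$ for some kept $k < j$, and this $k$ also blocks $i$, by (\ref{eq:unimodal}) and $S_k < S_j$.
So $T$ is the number of indices that are not blocked at all.

Fix $i$, and condition on $S_i$ and on $Y_i = x$.
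The density of $(S_1, \dots, S_i)$ is $e^{-s_i}$ on $0 < s_1 < \dots < s_i$, so the ratios $S_j/S_i$ for $j < i$ are distributed as $i-1$ independent uniform variables on $[0,1]$, sorted.
The $Y_j$ are i.i.d.\ and independent of these ratios.
Thus, up to an ordering that does not affect whether $i$ is blocked, the pairs $(Y_j, S_j/S_i)$ for $j < i$ are independent draws from $P \otimes \mathrm{Unif}[0,1]$.
One such draw satisfies (\ref{eq:block}) with probability
\begin{equation}
    P(I(x)) + \int_{\mathbb{R} \setminus I(x)} \frac{r}{\rmax}~dP = b(x).
\end{equation}
Hence $i$ is unblocked with conditional probability $(1 - b(x))^{i-1}$, and
\[
    \mathbb{E}[T] = \sum_{i=1}^\infty \mathbb{E}\left[(1 - b(Y))^{i-1}\right] = \mathbb{E}\left[\frac{1}{b(Y)}\right]. \qedhere
\]
\end{proof}

\begin{theorem}[Linear runtime of A* sampling] \label{theorem:main}
Under Assumption \ref{assumption},
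\begin{equation}
    \mathbb{E}[T] \leq 2 \log \rmax + 1 = 2\Dinf + 1.
\end{equation}
\end{theorem}
\begin{proof}
Since $Q(I(x)) \leq \rmax P(I(x))$, we have $1/b(x) \leq \rmax$.
Also $b(x) \geq P(I(x)) = |\Phi(x) - \Phi(x^*)|$, and $\Phi(Y)$ is uniform on $[0,1]$, so $\mathbb{P}(1/b(Y) > t) \leq 2/t$ for $t > 0$.
By Lemma \ref{lemma:exact} and $\rmax \geq 1$,
\[
    \mathbb{E}[T] = \int_0^{\rmax} \mathbb{P}\big(1/b(Y) > t\big)~dt \leq 1 + \int_1^{\rmax} \frac{2}{t}~dt = 1 + 2 \log \rmax. \qedhere
\]
\end{proof}

If the final, failed test is also counted as a step, the bound becomes $2 \log \rmax + 2$.
Under either convention, the proof of (\ref{eq:original}) is complete.
As a supplement, we show that Lemma \ref{lemma:exact} also determines the worst case exactly, so that the factor $2$ cannot be lowered.

\begin{theorem}[Exact worst case]
For each $M \geq 1$, the maximum of $\mathbb{E}[T]$ over all pairs $Q, P$ satisfying Assumption \ref{assumption} with $\rmax = M$ is $1 + 2 \log \frac{M+1}{2}$.
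\end{theorem}
\begin{proof}
Let $p$ and $q$ be the masses of $(x^*, \infty)$ under $P$ and $Q$, so that $q \leq Mp$.
For $x > x^*$ and $u = P(I(x))$ we have $Q(I(x)) \leq \min\{Mu, q\}$.
The points to the right of $x^*$ therefore contribute to (\ref{eq:exact}) at most
\begin{equation}
    \int_0^{q/M} M~du + \int_{q/M}^{p} \frac{du}{u + (1-q)/M} = q + \log(Mp + 1 - q).
\end{equation}
Likewise, the points to the left contribute at most $1 - q + \log(M(1-p) + q)$.
The arguments of the two logarithms add up to $M+1$, so concavity gives $\mathbb{E}[T] \leq 1 + 2\log\frac{M+1}{2}$.
Both estimates and the concavity step are equalities when $P$ is uniform on $[-1,1]$, $Q$ is uniform on $[-1/M, 1/M]$ and $x^* = 0$.
\end{proof}

\end{document}
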